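\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Singular Infinite Horizon Quadratic Control of Linear Systems with Point Delays:\\
Regularization, Impulsive Solutions and the Arithmetic of the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an infinite horizon linear-quadratic problem for a time-invariant retarded system with finitely many point delays in the state and the control, and with a known exponentially decaying disturbance. The weights are positive semi-definite, and the control weight is singular. The system is assumed to be stabilizable and to have no unobservable modes on the imaginary axis. The order of singularity is arbitrary. Three properties are proved to be equivalent: the partial cheap control regularization converges at a power rate for all data; for all data some minimizing sequence converges as a tempered distribution; the kernel of the system matrix turns at a polynomially bounded speed in the right half-plane. These properties hold for all problems with given delays if and only if the delays are commensurate. For any two incommensurate delays and any prescribed rate of convergence, there is a problem with five states which violates this rate and has no optimal tempered distribution. Nevertheless, the properties hold for almost all delays if the matrices are fixed, and for all delays if the system is left invertible. In the latter case, the exact order of the error is given by a frequency integral. In a scalar example with two controls and the delays $1$ and $\alpha\notin\mathbb{Q}$, the order of convergence is $2/\mu(\alpha)$, where $\mu(\alpha)$ is the irrationality exponent.
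\end{abstract}

\section{Introduction}

This paper concerns the minimization of an infinite horizon quadratic functional along the trajectories of a linear system with delays and a known disturbance. The control weight is a singular matrix. Hence, the Hamiltonian does not determine the control, and the infimum is usually not attained by a function.

For systems without delays, two approaches have led to a general theory. The first admits impulses and their derivatives as controls \cite{HS,WKS}. The second penalizes the control with a small weight $\eps^2$ and lets $\eps\to0$ in the resulting cheap control problem \cite{OJ,Fr,SS}. Its error decays as a power of $\eps$, and the growth of minimizing sequences is tied to the order of the impulses \cite{GS}. Glizer and Kelis \cite{GK} applied the second approach to a system with a known disturbance, penalizing only the singular control coordinates (see also \cite{GKbook}). They obtained the infimum, a minimizing sequence of state-feedback controls and the error estimate $O(\eps)$. Their main assumption is that the singularity is of the first order: the state weight is positive definite on the directions in which the singular coordinates act. Cheap and singular problems with state delays were solved in \cite{G09,G12,G14} under structural conditions of the same type. Measure-valued controls of delay systems were studied in \cite{FMV}. As far as we know, neither the existence of an impulsive solution nor a convergence rate has been established for general delay systems with an arbitrary order of singularity.

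We settle both questions for retarded systems with constant coefficients, point delays and exponentially decaying disturbances. The weights are positive semi-definite, and we assume stabilizability and the absence of unobservable imaginary modes. The regularized optimal values then always converge to the infimum. They do so at a power rate for all data exactly when impulsive (tempered) solutions exist for all data, and both properties are characterized by one inequality for the minors of the system matrix (Theorem \ref{T1}). This inequality holds for left invertible systems, for commensurate delays and for almost all delays (Theorem \ref{T2}). It fails for suitable systems whenever two delays are incommensurate (Theorem \ref{T3}). For left invertible systems we also find the exact order of the error (Theorem \ref{T4}).

Several ingredients come from earlier work. Inner-outer factorization is a standard tool for performance limits, and logarithmic integrals like the one in Theorem \ref{T4} appear in the step tracking formulas of \cite{CHC}. The feedback form of regular problems with delays is classical \cite{VK}. Thus, Lemmas \ref{Lpar}, \ref{Linf} and \ref{Lfb} are preparatory. It is known that incommensurate delays, and Liouville numbers in particular, can obstruct B\'ezout identities, and that controllability is sensitive to the arithmetic of the delays (see \cite{GVZ,CMS} and references therein). Lower bounds for systems of exponential polynomials were studied in \cite{BY}. The derivative of a family of subspaces was used in the corona problem in \cite{TW}.

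Section 2 states the problem, and Section 3 regularizes it. Section 4 analyzes the error of the regularization. The main theorems are in Section 5, followed by examples in Section 6 and conclusions in Section 7. The appendices contain the proofs of two lemmas and of Theorem \ref{T2}.

\section{Problem Statement}

\subsection{Initial control problem and main assumptions}

Let $h_0=0$ and $h=(h_1,\dots,h_l)\in(0,\infty)^l$. The controlled system is
\begin{equation}\label{sys}
\frac{dz(t)}{dt}=\sum_{j=0}^{l}\big[A_jz(t-h_j)+B_ju(t-h_j)\big]+f(t),\quad t\ge0,\quad z(0)=z_0,
\end{equation}
where $z(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^r$, and $A_j,B_j$ are constant real matrices. We set $z=0$, $u=0$ for $t<0$. A nonzero square integrable prehistory only adds a compactly supported $L^2$ function to $f$. The cost functional is
\begin{equation}\label{cost}
J(u)=\int_0^{\infty}\big[z^T(t)Dz(t)+u^T(t)Gu(t)\big]dt .
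\end{equation}
Put $\Delta(s)=sI_n-\sum_jA_je^{-h_js}$ and $B(s)=\sum_jB_je^{-h_js}$. Our assumptions are:

\smallskip
\textbf{(A1)} $D$ and $G$ are symmetric and positive semi-definite, and $\det G=0$;

\textbf{(A2)} $e^{\gamma t}f(t)\in L^2(0,\infty)$, where $\gamma>0$ is fixed;

\textbf{(A3)} $\rank\big(\Delta(s),B(s)\big)=n$ for $\Re s\ge0$ (stabilizability);

\textbf{(A4)} $\rank\col\big(\Delta(i\omega),D\big)=n$ for all real $\omega$.
\smallskip

We call $\xi=(z_0,f)$ the data, and set $\|\xi\|^2=|z_0|^2+\int_0^\infty e^{2\gamma t}|f|^2dt$. A control $u$ and the corresponding process $x=\col(z,u)$ are \emph{admissible} if $x\in L^2(0,\infty)$. The minimization of (\ref{cost}) over admissible controls is called the Original Delay Control Problem (ODCP). Its infimum is denoted by $J^*=J^*(\xi)$.

\begin{definition}
A \emph{generalized optimal process} is a limit, in the space $\mathcal S'(\mathbb{R})$ of tempered distributions, of a sequence of admissible processes along which $J\to J^*$.
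\end{definition}

Such a limit satisfies (\ref{sys}) in the sense of distributions, with $z_0\delta(t)$ added to the right-hand side. It may contain infinitely many impulses, and it need not decay.

Choose a real matrix $C$ of full row rank with $C^TC=\diag(D,G)$, and introduce the normalized system matrix
\[
P(s)=\col\big(R(s),C\big),\qquad R(s)=(s+1)^{-1}\big(\Delta(s),-B(s)\big).
\]
Let $n+\rho$ be the normal rank of $P$, i.e., its rank outside a discrete set. The system is \emph{left invertible} if $\rho=r$. We suppose that $\rho\ge1$, since for $\rho=0$ all admissible controls have the same cost.

Select $\rho$ rows $C_0$ of $C$ so that $\col\big((\Delta,-B),C_0\big)$ has normal rank $n+\rho$. Let $m(s)$ be the vector of all maximal minors of this matrix. Its entries are exponential polynomials: finite linear combinations of the functions $s^ke^{-ts}$, here with $k\le n$, $t\ge0$. The spherical derivative of $m$ is
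\begin{equation}\label{sharp}
m^{\#}=\frac{\big(|m|^2|m'|^2-|\langle m,m'\rangle|^2\big)^{1/2}}{|m|^2}\le\frac{|m'|}{|m|}.
\end{equation}
This is the speed of the complex line spanned by $m(s)$, the distance between two lines being the angle between them. It is unchanged when $m$ is multiplied by a nonzero scalar meromorphic function. Hence, it extends continuously to the zeros of $m$ and does not depend on $C_0$. Since $m$ is the Pl\"ucker vector of the row space of $P$, the function $m^\#$ measures how fast $\ker P(s)$ turns.

\begin{remark}
Below, $|\cdot|$ is the Euclidean norm of a vector or a matrix. The letters $c,K$ denote positive constants, which may change from line to line and, unless stated otherwise, do not depend on $s,\eps,\xi$. The symbol $\asymp$ means two-sided estimates with such constants. We allow complex data and controls. This changes nothing, because the problems split into their real and imaginary parts.
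\end{remark}

\subsection{Transformation of the problem (\ref{sys})-(\ref{cost})}

Let $H^2$ and $H^\infty$ be the Hardy spaces of $\mathbb{C}_+=\{\Re s>0\}$, of any matrix size. The norm $\|\cdot\|$ of $H^2$ makes the Laplace transform $x\mapsto\hat x$ an isometry. Let $\nu_s$ be the Poisson measure of $s\in\mathbb{C}_+$ on the imaginary axis, and $d\nu=d\nu_1=d\omega/(\pi(1+\omega^2))$. The space $H^2_\nu=(s+1)H^2$ has the norm $\|V\|_\nu^2=\int|V|^2d\nu=2\|V/(s+1)\|^2$, and
\begin{equation}\label{point}
|V(s)|^2\le\Lambda(s)\|V\|^2_\nu,\qquad \Lambda(s)\overset{\triangle}{=}\frac{|s+1|^2}{4\Re s}\ge1 .
\end{equation}
Note that $|s+1|\le4\Lambda(s)$ and $1/\Re s\le4\Lambda(s)$.

We use the following facts \cite[Ch.~V]{NF}. A matrix in $H^\infty$ of normal rank $\rho$ is a product $\Theta Q$ of matrices in $H^\infty$, where $\Theta$ is \emph{inner} ($\Theta^*\Theta=I_\rho$ a.e.\ on the axis) and $Q$ is \emph{outer} ($QH^2$ is dense in $H^2$). In particular, $\rank Q(s)=\rho$ throughout $\mathbb{C}_+$. The determinant of a square outer matrix is outer. The adjoint $T_\Theta^*$ of multiplication by $\Theta$ in $H^2$ is a contraction which commutes with left time shifts, and
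\begin{equation}\label{kernel}
T^*_\Theta\frac{\eta}{s+a}=\frac{\Theta(a)^*\eta}{s+a}\qquad\text{for }a>0\text{ and constant vectors }\eta .
\end{equation}

\begin{lemma}\label{Lpar}
Let (A2), (A3) hold. There exist $0<\beta<\min\{1,\gamma\}$ and a square matrix $U=(X,Y)$, where $X$ has $n$ columns, with the following properties.

(i) $U$ and $U^{-1}$ are holomorphic and bounded for $\Re s>-\beta$. There, $U(s)=U(\infty)+O(1/|s|)$ and $RU=(I_n,0)$.

(ii) The admissible processes are exactly those with
\[
\hat x=x_\xi+Yv,\quad v\in H^2,\qquad\text{where}\quad x_\xi=X(z_0+\hat f)/(s+1).
\]

(iii) If $\Theta$ is inner and $M$ is a constant matrix of suitable size, then $g=T_\Theta^*Mx_\xi$ is the transform of a continuous function $\check g$ on $[0,\infty)$, and $|\check g(0)|+\sup_{\mathbb{C}_+}|(s+1)g(s)|\le c|M|\,\|\xi\|$.
\end{lemma}

The proof is given in Appendix A. By (i),
\begin{equation}\label{PU}
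PU=\begin{pmatrix}I_n&0\\ CX&CY\end{pmatrix},
\end{equation}
so $CY$ has normal rank $\rho$. From now on, we fix the factorization $CY=\Theta Q$ and put $g=T^*_\Theta Cx_\xi$.

\begin{lemma}\label{Linf}
Let (A1)-(A3) hold. Then $J^*=\|Cx_\xi\|^2-\|g\|^2$, and the cost of the process $x_\xi+Yv$ is
\begin{equation}\label{Jv}
J=J^*+\|g+Qv\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $J=\|Cx_\xi+\Theta Qv\|^2=\|Cx_\xi\|^2-\|g\|^2+\|g+Qv\|^2$. The infimum of the last term is zero, because $Q$ is outer.
\end{proof}

\subsection{Objectives of the paper}

We intend:\newline
(I) to decide when the regularization of the ODCP converges at a power rate;\newline
(II) to decide when the ODCP has generalized optimal processes;\newline
(III) to find how the answers depend on the delays.

\section{Regularization of the ODCP}

\subsection{Partial cheap control problem}

For $x=\col(z,u)$, let $\Pi x$ be the orthogonal projection of $u$ onto $\ker G$. Following \cite{GK}, the Partial Cheap Control Problem (PCCP) is the minimization of
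\[
J_\eps(u)=J(u)+\eps^2\int_0^\infty|\Pi x(t)|^2dt,\qquad 0<\eps\le1,
\]
over admissible controls. Denote its value by $J^*_\eps(\xi)$. The \emph{error of the regularization} is
\[
E(\eps)=\sup_{\|\xi\|\le1}\big[J^*_\eps(\xi)-J^*(\xi)\big].
\]

\subsection{Optimal state-feedback control of the PCCP}

The data seen at the time $t$ are $(z(t),f_t)$, where
\[
f_t(\tau)=f(t+\tau)+\sum_{j:\,h_j>\tau}\big[A_jz(t+\tau-h_j)+B_ju(t+\tau-h_j)\big],\qquad\tau\ge0 .
\]

\begin{lemma}\label{Lfb}
Let (A1)-(A4) hold. Then
\begin{equation}\label{coer}
\|v\|\le c\big(\|Qv\|+\|\Pi Yv\|\big),\qquad v\in H^2 .
\end{equation}
The PCCP has a unique optimal control, which is generated by the feedback
\begin{equation}\label{fb}
u^*_\eps(t)=F^0_\eps z(t)+\int_0^\infty F^1_\eps(\tau)f_t(\tau)d\tau .
\end{equation}
The gains do not depend on $\xi$, and $e^{-\gamma\tau}F_\eps^1(\tau)\in L^2$.
\end{lemma}

\begin{proof}
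Put $C_\eps=\col(C,\eps\Pi)$. Let $s$ be imaginary or infinite, and let $x=Y(s)v$ satisfy $C_\eps x=0$. Then $x=\col(z,0)$, $Dz=0$ and $R(s)x=0$. By (A4) and $R(\infty)=(I_n,0)$, we get $x=0$, so $v=0$. Compactness of the extended axis gives (\ref{coer}).

Let $\mathcal W$ consist of the sums of a constant and a transform of an $L^1(0,\infty)$ function. By Lemma \ref{Lpar}(i) and the Paley-Wiener theorem, $Y\in\mathcal W$. The matrix $(C_\eps Y)^*C_\eps Y$ is positive definite on the extended axis. By the spectral factorization theorem \cite{GoK}, it equals $S^*S$ with $S^{\pm1}\in\mathcal W$. Then $\Theta_\eps=C_\eps YS^{-1}$ is inner, and the unique minimizer of $J_\eps=\|C_\eps x_\xi+\Theta_\eps Sv\|^2$ is $v=-S^{-1}T^*_{\Theta_\eps}C_\eps x_\xi$.

By Lemma \ref{Lpar}(iii), the optimal process is continuous and, for each fixed $\eps$, the map $\xi\mapsto u_\eps^*(0)$ is linear and bounded. The Riesz theorem gives (\ref{fb}) at $t=0$. The part of the optimal process after the time $t$ is optimal for the data $(z(t),f_t)$, which gives (\ref{fb}) for all $t$. Finally, (\ref{sys}) and (\ref{fb}) form a linear Volterra system with locally square integrable convolution kernels, so it has no other solution.
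\end{proof}

\section{Asymptotic Analysis of the PCCP}

Throughout this section, (A1)-(A4) are assumed.

\subsection{Reduction to an approximate inversion of $Q$}

Define
\[
\Gamma(\eps)=\inf_{V\in H^2_\nu}\big(\|I_\rho-QV\|_\nu^2+\eps^2\|V\|^2_\nu\big).
\]
We compare $\Gamma$ with $E$ by means of finitely many test data. Fix $a>\gamma$ with $\rank\Theta(a)=\rho$. Choose $\eta_j$ with $\Theta(a)^*C\eta_j=-e_j$, where $e_1,\dots,e_\rho$ are the coordinate vectors. Substituting $x(t)=\eta_je^{-at}$, $t\ge0$, into (\ref{sys}) defines data $\xi_j$ with $|f(t)|\le ce^{-at}$. By (\ref{kernel}) and the proof of Lemma \ref{Linf}, the admissible processes for $\xi_j$ and their costs are
\begin{equation}\label{test}
\hat x=\frac{\eta_j}{s+a}+Yv,\qquad J=J^*(\xi_j)+\Big\|\frac{e_j}{s+a}-Qv\Big\|^2,\qquad v\in H^2 .
\end{equation}

\begin{lemma}\label{LG}
Put $E_j(\eps)=J^*_\eps(\xi_j)-J^*(\xi_j)$. Then
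\[
\Gamma(\eps)\asymp\eps^2+E(\eps)\asymp\eps^2+\sum_{j=1}^\rho E_j(\eps),\qquad0<\eps\le1 .
\]
\end{lemma}

\begin{proof}
Since $1\le\|I_\rho-QV\|_\nu+c\|V\|_\nu$, we have $\eps^2\le c\Gamma$. Given $V\in H^2_\nu$ and $\|\xi\|\le1$, take $v=-Vg$. By Lemma \ref{Lpar}(iii), $\|v\|\le c\|V\|_\nu$ and $\|g+Qv\|\le c\|I_\rho-QV\|_\nu$. Hence, (\ref{Jv}) gives $E\le c(\Gamma+\eps^2)\le c\Gamma$. Clearly, $E_j\le cE$.

Let $v_j$ in (\ref{test}) correspond to the optimal process of the PCCP. Then
\[
\Big\|\frac{e_j}{s+a}-Qv_j\Big\|^2+\eps^2\Big\|\frac{\Pi\eta_j}{s+a}+\Pi Yv_j\Big\|^2=E_j ,
\]
and (\ref{coer}) yields $\eps^2\|v_j\|^2\le c(\eps^2+E_j)$. The choice $V=(s+a)(v_1,\dots,v_\rho)$ gives $\Gamma\le c(\eps^2+\sum_jE_j)$.
\end{proof}

\begin{corollary}
$E(\eps)\to0$ as $\eps\to0$. Thus, the feedbacks (\ref{fb}) with $\eps=\eps_k\to0$ form a minimizing sequence in the ODCP.
\end{corollary}

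\begin{proof}
Since $Q$ is outer, $\Gamma(\eps)\to0$. Also, $J^*\le J(u^*_\eps)\le J^*_\eps$.
\end{proof}

\subsection{Lower estimates of the outer factor}

\begin{lemma}\label{Lexp}
Let $p(s)=\sum_jp_j(s)e^{-t_js}$ be a finite sum with nonzero polynomials $p_j$ and $0=t_0<t_1<\cdots$. Put $L=\sum_j(\deg p_j+1)-1$. Then:

(i) $\max_{|\zeta-s|\le\delta}|p(\zeta)|\ge c\delta^L$ for all $s\in\mathbb{C}$ and $0<\delta\le1$;

(ii) $\sup_{y\in\mathbb{R}}\int_y^{y+1}|p(i\omega)|^{-\kappa}d\omega<\infty$ if $\kappa>0$ and $\kappa L<1$.
\end{lemma}

The proof is given in Appendix B. We combine this lemma with the following fact. If $F$ is holomorphic and $0<|F|\le M$ in the disc $|\zeta-s|<2\delta$, then Harnack's inequality for $\log(M/|F|)$ gives
\begin{equation}\label{harn}
|F(s)|\ge M^{-2}\max_{|\zeta-s|\le\delta}|F(\zeta)|^3 .
\end{equation}

Let $w\in H^\infty$ be the vector of maximal minors of $\diag(I_n,Q)U^{-1}$. By the Cauchy-Binet formula, its entries generate the same ideal $\mathcal J$ of $H^\infty$ as the maximal minors of $Q$. Hence, $|w(s)|$ is comparable with the product of the $\rho$ singular values of $Q(s)$. In particular, $w$ does not vanish in $\mathbb{C}_+$.

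Let $\tau$ be the least $t$ for which $e^{-ts}$ occurs in $m$. Fix an entry $p$ of $e^{\tau s}m$ in which the exponent $t=0$ occurs. It has the form required in Lemma \ref{Lexp}. Put $\psi=p/(s+1)^n$.

\begin{lemma}\label{Lw}
In $\mathbb{C}_+$, we have $w^\#=m^\#$ and $|\psi|\le|w|$.
\end{lemma}

\begin{proof}
Let $\Theta_0$ consist of the rows of $\Theta$ corresponding to $C_0$. By (\ref{PU}),
\[
\begin{pmatrix}R\\ C_0\end{pmatrix}=\begin{pmatrix}I_n&0\\ C_0X&\Theta_0\end{pmatrix}\diag(I_n,Q)U^{-1}.
\]
Therefore, $m=(s+1)^n(\det\Theta_0)w$, and $w^\#=m^\#$. It remains to show that $\vartheta=e^{\tau s}\det\Theta_0$ satisfies $|\vartheta|\le1$ in $\mathbb{C}_+$. This inequality holds a.e.\ on the axis, and $\vartheta w=e^{\tau s}m/(s+1)^n\in H^\infty$.

Choose $V_k\in H^\infty$ with $QV_k\to I_\rho$ in $H^2_\nu$. As $\det(QV_k)\in\mathcal J$, the function $\vartheta\det(QV_k)$ belongs to $H^\infty$. Subharmonicity and the inequality of the arithmetic and geometric means give
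\[
|\vartheta(s)\det(QV_k)(s)|^{2/\rho}\le\int|\det(QV_k)|^{2/\rho}d\nu_s\le\frac1\rho\int|QV_k|^2d\nu_s .
\]
For fixed $s$, the left-hand side tends to $|\vartheta(s)|^{2/\rho}$, and the right-hand side tends to $1$.
\end{proof}

\begin{lemma}\label{Lsph}
The following conditions, each with some constants $c,K$, are equivalent:
\begin{align}
m^\#(s)&\le c\Lambda(s)^K,\qquad s\in\mathbb{C}_+;\label{condK}\\
|w(s)|&\ge c\Lambda(s)^{-K},\qquad s\in\mathbb{C}_+.\label{condL}
\end{align}
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|w'|\le c/\Re s\le c\Lambda$. Thus, (\ref{condL}) implies (\ref{condK}), by (\ref{sharp}) applied to $w$.

Assume (\ref{condK}) with $K\ge1$, and fix $s$. We have $\Lambda(\zeta)\le5\Lambda(s)$ for $|\zeta-s|\le\Re s/2$. Take $\delta=c_0\Lambda(s)^{-K}$, with $c_0$ independent of $s$ and so small that $2\delta\le\min\{1,\Re s/2\}$ and $2\delta\,w^\#\le1$ in the disc $|\zeta-s|<2\delta$. In this disc, the angle between the lines spanned by $w(\zeta)$ and $w(s)$ is at most $1$. Since $\cos1>1/2$, the holomorphic function $F(\zeta)=\langle w(\zeta),w(s)\rangle/|w(s)|$ satisfies $|w|/2\le|F|\le|w|$ there. By Lemmas \ref{Lexp}(i) and \ref{Lw},
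\[
\max_{|\zeta-s|\le\delta}|F(\zeta)|\ge c\delta^L|s+1|^{-n}.
\]
Now (\ref{harn}), with $M=\sup|w|$, gives (\ref{condL}).
\end{proof}

\subsection{A right inverse of the outer factor}

We need Wolff's theorem \cite[Ch.~VIII, Theorem 2.3]{Ga}: if $\phi,\phi_1,\dots,\phi_k\in H^\infty$ and $|\phi|\le\sum_j|\phi_j|$ in $\mathbb{C}_+$, then $\phi^3$ lies in the ideal generated by $\phi_1,\dots,\phi_k$.

\begin{lemma}\label{Linv}
If (\ref{condL}) holds, then there exist a matrix $Z\in H^\infty$, a scalar outer function $\chi\in H^\infty$ and $\kappa\in(0,1)$ such that
\[
QZ=\chi I_\rho,\qquad\int|\chi|^{-\kappa}d\nu<\infty .
\]
\end{lemma}

\begin{proof}
Take $K$ in (\ref{condL}) to be a positive integer. The function $\psi$ is holomorphic and bounded for $\Re s>-1/2$. Hence, $|\psi(s)-\psi(\zeta)|\le c|s-\zeta|^{1/2}$ in the closed right half-plane. For the outer factor $\psi_o$ of $\psi$, this gives
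\[
|\psi_o(s)|\le\int|\psi|d\nu_s\le|\psi(s)|+c(\Re s)^{1/2}.
\]
Here, $|\psi|\le|w|\le c$ by Lemma \ref{Lw}, and $\Re s=|s+1|^2/(4\Lambda)\le c|s+1|^2|w|^{1/K}$ by (\ref{condL}). Therefore,
\[
|\psi_o(s)/(s+1)|^{2K}\le c|w(s)|.
\]
By Wolff's theorem, the outer function $\chi=(\psi_o/(s+1))^{6K}$ belongs to $\mathcal J$. By Cramer's rule, each maximal minor of $Q$, multiplied by $I_\rho$, has the form $QZ$ with $Z\in H^\infty$. Hence, so does $\chi I_\rho$. On the axis, $|\chi|^{-\kappa}=|p|^{-6K\kappa}|s+1|^{6K(n+1)\kappa}$. By Lemma \ref{Lexp}(ii), this function is $\nu$-integrable for small $\kappa$.
\end{proof}

\section{Main Results}

We recall two standard facts on functions $x_k\in L^2(0,\infty)$, extended by zero.

\smallskip
\textbf{(D1)} If $x_k$ converges in $\mathcal S'$, then $\hat x_k$ converges pointwise in $\mathbb{C}_+$, and the limit is $O(\Lambda^K)$ for some $K$. To see this, use the test function $\phi(|s+1|t)e^{-st}$, where $\phi$ is smooth, equals $0$ on $(-\infty,-2]$ and equals $1$ on $[-1,\infty)$.

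\textbf{(D2)} If $\hat x_k$ converges pointwise in $\mathbb{C}_+$ and $|\hat x_k|\le c\Lambda^K$ for all $k$, then $x_k$ converges in $\mathcal S'$. Indeed, take an integer $K$ and invert $\hat x_k/(s+1)^{2K+2}$ along the line $\Re s=1/(1+t)$. The resulting functions are bounded by $c(1+t)^K$ and converge pointwise. It remains to apply $(d/dt+1)^{2K+2}$.

\begin{theorem}\label{T1}
Let (A1)-(A4) hold. The following properties are equivalent:

(a) for every $\xi$ there is $\kappa>0$ such that $J^*_\eps(\xi)-J^*(\xi)=O(\eps^\kappa)$;

(b) for every $\xi$ the ODCP has a generalized optimal process;

(c) there are $c,K$ such that $m^\#(s)\le c\big(|s+1|^2/\Re s\big)^K$ for $\Re s>0$.

\noindent If they hold, then $E(\eps)=O(\eps^\kappa)$ for some $\kappa>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{Lsph}, property (c) is equivalent to (\ref{condL}). The latter holds if $Q(s)$ has, at each $s\in\mathbb{C}_+$, a right inverse of norm at most $c\Lambda(s)^K$.

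\emph{(a)$\Rightarrow$(c).} By Lemma \ref{LG}, $\Gamma(\eps)<c_1\eps^\kappa$ on $(0,1]$ for some $c_1\ge1$, $\kappa>0$. Given $s$, define $\eps$ by $c_1\eps^\kappa\Lambda(s)=1/4$. By (\ref{point}), there is $V$ with $|I_\rho-Q(s)V(s)|\le1/2$ and $|V(s)|\le1/(2\eps)$. Then $V(s)(Q(s)V(s))^{-1}$ is a right inverse of $Q(s)$ of norm at most $1/\eps=(4c_1\Lambda(s))^{1/\kappa}$.

\emph{(b)$\Rightarrow$(c).} Take a minimizing sequence for $\xi_j$ which converges in $\mathcal S'$, and write it as in (\ref{test}) with $v=v_{jk}$. The matrix $Y$ has a bounded left inverse. Hence, by (D1), $v_{jk}(s)\to v_j(s)$ as $k\to\infty$, where $|v_j|\le c\Lambda^K$. By (\ref{test}), $Q(s)v_j(s)=e_j/(s+a)$. Thus, $(s+a)(v_1,\dots,v_\rho)$ is the required right inverse.

\emph{(c)$\Rightarrow$(a).} Take $Z,\chi,\kappa$ from Lemma \ref{Linv}. Let $\varphi_\eps$ be the outer function with $\varphi_\eps(1)>0$ and $|\varphi_\eps|=\min\{1,|\chi|/\eps\}$ on the axis. Since $\chi$ is outer, $V_\eps=Z\varphi_\eps/\chi$ belongs to $H^\infty$, and $QV_\eps=\varphi_\eps I_\rho$. We have
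\begin{gather*}
\|1-\varphi_\eps\|_\nu^2\le2(1-\varphi_\eps(1))\le-2\log\varphi_\eps(1)=2\int\log^+\frac{\eps}{|\chi|}\,d\nu\le c\eps^\kappa,\\
\eps^2\|V_\eps\|^2_\nu\le c\int\min\{1,\eps^2/|\chi|^2\}d\nu\le c\eps^\kappa .
\end{gather*}
Hence, $\Gamma(\eps)\le c\eps^\kappa$, and $E(\eps)\le c\eps^\kappa$ by Lemma \ref{LG}.

\emph{(c)$\Rightarrow$(b).} Consider the processes $x_\xi-YV_\eps g$. By (\ref{Jv}), their costs are $J^*+\|(1-\varphi_\eps)g\|^2\to J^*$. Their transforms converge pointwise, since $\varphi_\eps\to1$. The outer function $\chi^{-\kappa/2}$ belongs to $H^2_\nu$, so (\ref{point}) gives $|V_\eps|\le c/|\chi|\le c\Lambda^{1/\kappa}$. By (D2), the processes converge in $\mathcal S'$.
\end{proof}

\medskip
The delays are called \emph{commensurate} if all the ratios $h_j/h_k$, $j,k\ge1$, are rational.

\begin{theorem}\label{T2}
Subject to (A1)-(A4), the properties (a)-(c) hold:

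(i) for all delays, if the system is left invertible;

(ii) for all matrices $A_j,B_j,D,G$, if the delays are commensurate;

(iii) for all $h\in(0,\infty)^l$ outside a set of Lebesgue measure zero, which depends on $A_j,B_j,D,G$.
\end{theorem}

The proof is given in Appendix C. The next theorem shows that item (ii) extends to no other delays.

\begin{theorem}\label{T3}
Let $h_2/h_1$ be irrational, and let $\varpi(\eps)>0$ be any function tending to zero as $\eps\to0$. There exists a problem satisfying (A1)-(A4), with $n=5$, $r=2$, $f=0$, the state delays $h_1,h_2$ and no control delays, which has no generalized optimal process and for which
\[
J^*=0,\qquad\limsup_{\eps\to0}J^*_\eps/\varpi(\eps)=\infty .
\]
Consequently, (a)-(c) hold for all problems with given delays satisfying (A1)-(A4) if and only if these delays are commensurate.
\end{theorem}

\begin{proof}
For $\theta\in(-1,1)$, consider the system
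\begin{gather*}
\dot z_1=-z_1+u_1,\qquad\dot z_2=-z_2+u_2,\qquad\dot z_3=-z_3+z_2,\\
\dot z_4=-z_4-2\theta z_2+e^{h_2}z_2(t-h_2),\\
\dot z_5=-z_5+z_1-e^{h_1}z_1(t-h_1)+z_3+e^{h_2}z_4(t-h_2),
\end{gather*}
with $z(0)=\col(0,0,0,0,1)$ and $J=\int_0^\infty z_5^2dt$. As $\det\Delta=(s+1)^5$, the assumptions hold. With $\lambda_j=e^{h_j(1-s)}$,
\begin{equation}\label{z5}
\hat z_5=\frac1{s+1}+\frac{1-\lambda_1}{(s+1)^2}\hat u_1+\frac{1-2\theta\lambda_2+\lambda_2^2}{(s+1)^3}\hat u_2 .
\end{equation}
The zeros of $1-\lambda_1$ are $s_k=1+2\pi ik/h_1$, $k\in\mathbb{Z}$. At these points,
\[
|1-2\theta\lambda_2+\lambda_2^2|=2\delta_k,\qquad\delta_k=|\cos(2\pi kh_2/h_1)-\theta| .
\]
For $k\ge1$, choose $\eps_k\in(0,e^{-k})$ with $\varpi(\eps_k)\le k^{-3}$. Every tail of the sequence $\cos(2\pi kh_2/h_1)$ is dense in $(-1,1)$. By Baire's theorem, we can choose $\theta$ so that $\delta_k>0$ for all $k\in\mathbb{Z}$, and $\delta_k<\eps_k$ for all $k$ in an infinite set $\mathcal N$ of positive integers.

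The coefficient of $\hat u_1$ in (\ref{z5}) is holomorphic across the axis and does not decay exponentially as $s\to+\infty$. Its inner factor is therefore the Blaschke product with the zeros $s_k$. The coefficient of $\hat u_2$ vanishes at none of them. By Beurling's theorem, the last two terms of (\ref{z5}) range over a dense subset of $H^2$. Thus, $J^*=0$.

For $F\in H^2$, we have $|F(s_k)|\le\|F\|/\sqrt2$. Evaluating (\ref{z5}) at $s_k$, $k\in\mathcal N$, we obtain for every admissible control
\begin{equation}\label{obst}
|s_k+1|^{-1}\le\big(\|\hat z_5\|+\delta_k\|\hat u\|\big)/\sqrt2\le J_{\eps_k}(u)^{1/2}.
\end{equation}
Hence, $J^*_{\eps_k}\ge ck^{-2}\ge ck\varpi(\eps_k)$. Finally, the transform of a generalized optimal process would satisfy (\ref{z5}) with $\hat z_5=0$. Then $|\hat u_2(s_k)|=|s_k+1|^2/(2\delta_k)\ge e^k$ for $k\in\mathcal N$, while $\Lambda(s_k)=O(k^2)$. This contradicts (D1).
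\end{proof}

\begin{theorem}\label{T4}
Let (A1)-(A4) hold, and let the system be left invertible. Let $\sigma(\omega)$ be the least singular value of $P(i\omega)$. Then, as $\eps\to0$,
\begin{equation}\label{order}
E(\eps)\asymp\int_{-\infty}^{\infty}\log\Big(1+\frac{\eps^2}{\sigma(\omega)^2}\Big)\frac{d\omega}{1+\omega^2}.
\end{equation}
In particular, $E(\eps)=O(\eps^{\kappa_0})$ with $\kappa_0=1/\binom{n+l+1}{n}$. Moreover, for each $\xi$, all minimizing sequences converge in $\mathcal S'$ to the same limit, whose transform is $x_\xi-YQ^{-1}g$.
\end{theorem}

\begin{proof}
Now $Q$ is square. Let $S$ be the outer factor of $\col(Q,\eps I_r)$. Then $S^*S=Q^*Q+\eps^2I_r$ on the axis, $S^{-1}\in H^\infty$, and $W=QS^{-1}$ is a contraction in $\mathbb{C}_+$. With $\Phi=SV$,
\[
\|I_r-QV\|^2_\nu+\eps^2\|V\|_\nu^2=r-2\Re\operatorname{tr}\big(W(1)\Phi(1)\big)+\|\Phi\|^2_\nu .
\]
The minimum is attained at the constant $\Phi=W(1)^*$. Hence, $\Gamma=\sum_j(1-y_j)$, where $y_j\in(0,1]$ are the squared singular values of $W(1)$. Since $\det W$ is outer,
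\[
\mathcal I\overset{\triangle}{=}-\sum_j\log y_j=\int\log\det\big(I_r+\eps^2(Q^*Q)^{-1}\big)d\nu .
\]
We have $1-e^{-\mathcal I}\le\Gamma\le\mathcal I$. As $\Gamma\to0$, it follows that $\Gamma\asymp\mathcal I$.

By (\ref{PU}), the least singular value of $Q(i\omega)$ is comparable with $\sigma(\omega)$ a.e. Since $\log(1+cy)\le c\log(1+y)$ for $c\ge1$, the quantity $\mathcal I$ is comparable with the integral in (\ref{order}). Applying $P(i\omega)$ to $\col(0,u)$ with $u\in\ker G$, we find $\sigma\le c/(1+|\omega|)$. Thus, $\mathcal I\ge c\eps$, and the term $\eps^2$ in Lemma \ref{LG} is negligible. This proves (\ref{order}).

The single minor $m$ is a polynomial of total degree at most $n$ in $s,e^{-h_1s},\dots,e^{-h_ls}$. Counting monomials gives $L+1\le1/\kappa_0$ for $p=e^{\tau s}m$. Also, $n\kappa_0<1$ and $\sigma(\omega)\ge c|p(i\omega)|(1+|\omega|)^{-n}$. By Lemma \ref{Lexp}(ii), $\int\sigma^{-\kappa_0}d\nu<\infty$. The inequality $\log(1+y^2)\le cy^{\kappa_0}$ now gives $E=O(\eps^{\kappa_0})$.

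By Theorem \ref{T1} and (\ref{condL}), $|Q^{-1}|\le c\Lambda^K$. Along any minimizing sequence, $Qv_k\to-g$ in $H^2$ by (\ref{Jv}). Hence, (D2) applies to $x_\xi+YQ^{-1}(Qv_k)$.
\end{proof}

\begin{remark}
Under the assumptions of \cite{GK}, the system is left invertible and $\sigma(\omega)\asymp1/(1+|\omega|)$. Then (\ref{order}) gives $E(\eps)\asymp\eps$, so the estimate of that paper is sharp.
\end{remark}

\section{Examples}

In both examples, the state is scalar and $J=\int_0^\infty z^2dt$.

\subsection{One delay: a logarithm and a train of impulses}

Let $\dot z=-z+u(t)-u(t-1)+f$. Here, $\sigma(\omega)\asymp|\sin(\omega/2)|/(1+|\omega|)$. Splitting the integral (\ref{order}) into periods gives
\[
E(\eps)\asymp\sum_{k\ge1}k^{-2}\log(1+\eps k)\asymp\eps\log(1/\eps).
\]
The function $1-e^{-s}$ is outer, so $J^*=0$. For $f=0$, every minimizing sequence of controls converges to $-z_0\sum_{k\ge0}\delta(t-k)$.

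\subsection{Two delays: the irrationality exponent}

Let $\alpha>0$ be irrational, and
\begin{equation}\label{ex2}
\dot z=-z+u_1(t)-e\,u_1(t-1)+u_2(t)-e^{\alpha}u_2(t-\alpha)+f .
\end{equation}
Let $\delta_k$ be the distance from $k\alpha$ to $\mathbb{Z}$. The irrationality exponent $\mu(\alpha)\in[2,\infty]$ is the supremum of those $\mu$ for which $\delta_k<k^{1-\mu}$ for infinitely many $k\ge1$.

\begin{proposition}
For the system (\ref{ex2}), as $\eps\to0$,
\[
E(\eps)\asymp\Sigma(\eps)\overset{\triangle}{=}\sum_{k\ge1}\min\Big\{\frac1{k^2},\frac{\eps^2}{\delta_k^2}\Big\},\qquad
\sup\{\kappa:E(\eps)=O(\eps^\kappa)\}=\frac2{\mu(\alpha)} .
\]
Generalized optimal processes exist for all data if and only if $\mu(\alpha)<\infty$, i.e., $\alpha$ is not a Liouville number.
\end{proposition}

\begin{proof}
Put $p_1=1-e^{1-s}$, $p_2=1-e^{\alpha(1-s)}$ and $s_k=1+2\pi ik$. We can take $CY=(p_1,p_2)/(s+1)$. The inner factor of $p_1$ is the Blaschke product with the zeros $s_k$, and $p_2(s_k)=0$ only for $k=0$. Hence, $\Theta=(s-1)/(s+1)$, $Q=(Q_1,Q_2)=(p_1,p_2)/(s-1)$, and
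\[
\Gamma=2\inf_{v\in H^2}\big(\|y\|^2+\eps^2\|v\|^2\big),\qquad y=(s+1)^{-1}-Qv .
\]
For $k\ne0$, we have $y(s_k)+Q_2(s_k)v_2(s_k)=(s_k+1)^{-1}$ and $|Q_2(s_k)|\asymp\delta_k/|k|$. Thus,
\[
|y(s_k)|^2+\eps^2|v_2(s_k)|^2\ge c\min\{k^{-2},\eps^2\delta_k^{-2}\}.
\]
For $x\in L^2(0,\infty)$, the numbers $\hat x(s_k)$ are the Fourier coefficients of the periodization of $e^{-t}x(t)$. So $\sum_k|\hat x(s_k)|^2\le c\|\hat x\|^2$, and $\Gamma\ge c\Sigma$.

For the opposite estimate we interpolate. Given $(c_k)\in\ell^2$ with $c_0=0$, the transform $F$ of $e^t\max\{0,1-|t-1|\}\sum_kc_ke^{2\pi ikt}$ satisfies
\[
F(s_k)=c_k,\qquad\|F\|^2\le c\sum_k|c_k|^2,\qquad\|sF\|^2\le c\sum_kk^2|c_k|^2 .
\]
Let $\phi=(s+1)^{-1}(1+\eps s)^{-1}$. Let $y_1$ be this interpolant for $c_k=\phi(s_k)$ if $\delta_k<\eps|k|$, and $c_k=0$ otherwise. Let $v_2$ be the interpolant for $c_k=\phi(s_k)/Q_2(s_k)$ if $\delta_k\ge\eps|k|>0$, and $c_k=0$ otherwise. Set
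\[
v_1=\big[(s-1)(\phi-y_1)-p_2v_2\big]/p_1 .
\]
The numerator belongs to $H^2$ and vanishes at every $s_k$, and $|p_1|\ge e-1>1$ on the axis. Hence, $v_1\in H^2$, and its norm does not exceed that of the numerator. For this $v$, we have $y=\eps s\phi+y_1$. Since $\eps^2\|(s-1)\phi\|^2=\eps/2$ and $(1+\eps^2k^2)|\phi(s_k)|^2\le ck^{-2}$, we get $\Gamma\le c(\eps+\Sigma)$. The terms with $k>1/\eps$ show that $\Sigma\ge c\eps$. By Lemma \ref{LG}, $E\asymp\Sigma$.

If $\delta_k<k^{1-\mu}$, $\mu>0$, then $\Sigma(\eps)\ge\eps^{2/\mu}$ at $\eps=k^{-\mu}$. So the order is at most $2/\mu(\alpha)$.

Now let $\mu>\mu(\alpha)$. Divide the integer nearest to $k\alpha$ by $k$, and let $b/q$ be the reduced form of this fraction. The $k$th term of $\Sigma$ equals $k^{-2}\min\{1,\eps^2|\alpha-b/q|^{-2}\}$, and $b$ is the integer nearest to $q\alpha$. Summing over the multiples $k$ of $q$, we may keep only the terms with $k=q$, at the cost of a constant factor. At most $M$ of these fractions have $M\le q<2M$, and their mutual distances are at least $1/(4M^2)$. The fractions nearest to $\alpha$ on either side contribute at most $cM^{-2}\min\{1,\eps^2M^{2\mu}\}$. The others contribute at most $1/M$, and also at most $cM^{-2}\sum_{j\ge1}\min\{1,\eps^2M^4/j^2\}\le c\eps$. Summation over $M=1,2,4,\dots$ gives
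\[
\Sigma\le c\big(\eps^{2/\mu}+\eps\log(1/\eps)\big)\le c\eps^{2/\mu}.
\]
The last assertion follows from Theorem \ref{T1}.
\end{proof}

\medskip
By the theorems of Roth and Jarn\'ik (see \cite{Bu}), the order equals $1$ for every irrational algebraic $\alpha$, and it takes every value in $[0,1]$ as $\alpha$ varies.

\section{Concluding Remarks}

\textbf{CRI.} Under (A1)-(A4), the regularization always produces a minimizing sequence of feedback controls. A power rate and the existence of tempered optimal processes, each for all data, are the same property of the system.\newline
\textbf{CRII.} This property can fail only if the system has redundant inputs ($\rho<r$) and incommensurate delays. In Theorem \ref{T3}, two inputs have nearly common unstable zeros at high frequencies. Inequality (\ref{obst}) concerns all admissible controls, so a different construction of minimizing sequences does not avoid the difficulty.\newline
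\textbf{CRIII.} For $\rho<r$, the convergent sequence in Theorem \ref{T1} is constructed specially. We have not proved that the controls (\ref{fb}) themselves converge in this case. Neutral systems and distributed delays are not covered.

\section{Appendix A: Proof of Lemma \ref{Lpar}}

(i) In every half-plane $\Re s\ge-\beta$, $\beta<1$, we have $R(s)=(I_n,0)+O(1/|s|)$. By (A3) and compactness, $R$ has rank $n$ there if $\beta>0$ is small. The variable $\zeta=(s+\beta-1)/(s+\beta+1)$ makes $R$ a matrix over the disc algebra, of full row rank on the closed unit disc. Its maximal minors have no common zero, so they generate the unit ideal. By Cramer's rule, $R$ has a right inverse over this algebra. Approximate it by a polynomial matrix $X_0(\zeta)$ so closely that $RX_0$ is invertible.

Then $X_0$ has full column rank on the closed disc. Its Smith form provides a polynomial matrix $Y_0$ such that $(X_0,Y_0)$ is invertible there. Put
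\[
X=X_0(RX_0)^{-1},\qquad Y=Y_0-XRY_0 .
\]
Then $U=(X,Y)$ is invertible over the disc algebra, and $RU=(I_n,0)$. The estimate at infinity holds for $R,X_0,Y_0$, hence also for $U$.

(ii) A function $x\in L^2$ solves (\ref{sys}) if and only if $R\hat x=(z_0+\hat f)/(s+1)$. This equation prescribes the first $n$ entries of $U^{-1}\hat x$ and leaves the others free.

(iii) Let $|M|\le1$, and let $d(t)$ be the inverse transform of $Mx_\xi$. The function $(s+1)Mx_\xi-MX(\infty)z_0$ lies in the Hardy space of the half-plane $\Re s>-\beta$, with norm at most $c\|\xi\|$. Hence, $d$ is locally absolutely continuous, $|d(0)|\le c\|\xi\|$, and $e^{\beta t}(\dot d+d)$ has $L^2$ norm at most $c\|\xi\|$. Since $\beta<1$,
\[
\|d\|_{L^2(t,\infty)}+\|\dot d\|_{L^2(t,\infty)}\le ce^{-\beta t}\|\xi\|,\qquad t\ge0 .
\]
The contraction $T^*_\Theta$ commutes with the left shifts and with their generator $d/dt$. Therefore, $\check g$ is locally absolutely continuous and satisfies the same estimate. It follows that $\check g$ and its derivative have $L^1$ norms at most $c\|\xi\|$. This bounds $\check g(0)$, $g(s)$ and, after integration by parts, $sg(s)$.

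\section{Appendix B: Proof of Lemma \ref{Lexp}}

The case $L=0$ is trivial. Let $L\ge1$ and $\partial=d/ds$. The operator
\[
\mathcal D=\partial^{\deg p_0}\prod_{j\ge1}(\partial+t_j)^{\deg p_j+1}
\]
has order $L$ and maps $p$ to a nonzero constant. Hence, $M(s)=\max_{k\le L}|p^{(k)}(s)|\ge c$ for all $s\in\mathbb{C}$. Cauchy's estimates give (i).

Since $\partial\mathcal Dp=0$, we have $|p^{(L+1)}|\le cM$. By Gronwall's inequality, there is $\delta_0>0$ such that $|p^{(k)}(\zeta)-p^{(k)}(s)|\le M(s)/4$ for $k\le L$ and $|\zeta-s|\le\delta_0$. Thus, on each real interval of length $\delta_0$, the real or the imaginary part of one derivative of $\omega\mapsto p(i\omega)$, of order at most $L$, is at least $c$ in modulus.

We use the sublevel set estimate \cite{CCW}: if a smooth real function satisfies $|\phi^{(k)}|\ge1$ on an interval, $k\ge1$, then its set $\{|\phi|\le y\}$ has measure at most $c_ky^{1/k}$. Consequently, for small $y$, the set $\{|p(i\omega)|\le y\}$ has measure at most $cy^{1/L}$ in each interval of length $\delta_0$. Integration of this distribution function gives (ii).

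\section{Appendix C: Proof of Theorem \ref{T2}}

\subsection{Auxiliary results}

Put $\Omega(s)=(2+|s|)e^{|\Re s|}$. For a polynomial vector $b(s,\lambda_1,\dots,\lambda_l)$, write $b_h(s)=b(s,e^{-h_1s},\dots,e^{-h_ls})$. Both $|b_h|$ and $|b_h'|$ are bounded by powers of $\Omega$, and $\Omega$ changes by a bounded factor on each unit disc. If $b\ne0$ and the $h_j$ are linearly independent over $\mathbb{Q}$, then $b_h\not\equiv0$.

\begin{proposition}\label{Pgen}
Let the greatest common divisor of the entries of $b$ be $1$. For almost every $h\in(0,\infty)^l$, and for every $h$ if $l\le1$, there is $K$ such that
\[
|b_h(s)|\ge\Omega(s)^{-K}\qquad\text{for }|s|\ge K .
\]
\end{proposition}

\begin{proof}
We use induction on $l$. The case $l=0$ is clear. Write $\lambda=(\lambda',\lambda_l)$ and $h=(h',h_l)$. The coefficients of all the entries of $b$, viewed as polynomials in $\lambda_l$, form a polynomial vector in $(s,\lambda')$ with the greatest common divisor $1$. Fix $h'$, with rationally independent entries, for which the assertion holds for this vector.

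By Gauss's lemma, the entries of $b$ are coprime in $\mathbb{C}(s,\lambda')[\lambda_l]$. Clearing denominators in a B\'ezout identity, we find a nonzero polynomial $q(s,\lambda')$ in the ideal generated by these entries. Therefore,
\begin{equation}\label{elim}
|q_{h'}(s)|\le\Omega(s)^K|b_h(s)| .
\end{equation}
The zeros $\zeta_k$ of $q_{h'}$ do not depend on $h_l$. Since $q_{h'}\not\equiv0$ has exponential type, the numbers $\Omega_k=\Omega(\zeta_k)$ satisfy $\sum_k\Omega_k^{-2}<\infty$.

\emph{Estimate at the zeros.} Fix $T>0$. By the choice of $h'$, for large $|\zeta_k|$ some entry $\pi_k(\lambda_l)$ of $b(\zeta_k,e^{-h'\zeta_k},\lambda_l)$ has a coefficient of modulus at least $\Omega_k^{-K}$. The degrees of the $\pi_k$ are bounded. Call $y\in(0,T)$ \emph{$k$-bad} if $e^{-y\zeta_k}$ is within $\Omega_k^{-T-2}$ of a root of $\pi_k$. For $y,y'\in(0,T)$ with $|y-y'|\le1/(2|\zeta_k|)$,
\[
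|e^{-y\zeta_k}-e^{-y'\zeta_k}|\ge\tfrac12\Omega_k^{-T}|\zeta_k|\,|y-y'| .
\]
Covering $(0,T)$ by at most $2T|\zeta_k|+1$ intervals of this length, we see that the $k$-bad set has measure at most $c\Omega_k^{-2}$. By the Borel-Cantelli lemma, almost every $h_l\in(0,T)$ is $k$-bad for finitely many $k$ only. Fix such an $h_l$.

For the remaining $k$, put $\lambda_l=e^{-h_l\zeta_k}$, so that $|\lambda_l|\le\Omega_k^T$. Each root $\varrho$ of $\pi_k$ satisfies $1+|\varrho|\le3\Omega_k^{2T+2}|\lambda_l-\varrho|$. Each coefficient of $\pi_k$ is bounded by the modulus of the leading one times $\prod_\varrho(1+|\varrho|)$. Hence, $|b_h(\zeta_k)|\ge|\pi_k(\lambda_l)|\ge\Omega_k^{-K_1}$ for all large $|\zeta_k|$, with some $K_1$.

\emph{Estimate elsewhere.} Let $|s|$ be large and $\delta=\Omega(s)^{-K_2}$, where $K_2$ is sufficiently large. If some $\zeta_k$ lies within $2\delta$ of $s$, the bound for $b_h'$ gives $|b_h(s)|\ge\Omega_k^{-K_1}/2$. Otherwise, $q_{h'}$ has no zero in the disc $|\zeta-s|<2\delta$. Apply Lemma \ref{Lexp}(i) to $e^{ts}q_{h'}$, where $t$ is the least exponent in $q_{h'}$. Then apply (\ref{harn}) to $q_{h'}$, with $M$ a power of $\Omega(s)$. This gives $|q_{h'}(s)|\ge\Omega(s)^{-K_3}$, and (\ref{elim}) yields the required bound.

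The set of $h$ for which the assertion holds is a countable union of relatively closed sets. Since $T$ is arbitrary, Fubini's theorem completes the induction. If $l=1$, then $q$ has finitely many zeros, and no value of $h_1$ is excluded.
\end{proof}

\subsection{Main part of the proof}

By Theorem \ref{T1}, it suffices to verify (c). In case (i), the vector $m$ has one entry, so $m^\#=0$.

In case (iii), replace each $e^{-h_js}$ in the system matrix by an indeterminate $\lambda_j$, and consider rationally independent delays only. In case (ii), write $h_j=k_jh_*$ with positive integers $k_j$, and replace $e^{-h_js}$ by $\lambda^{k_j}$, with a single indeterminate $\lambda$. In both cases, the replacement does not change normal ranks. Divide the polynomial vector of minors by the greatest common divisor of its entries, and apply Proposition \ref{Pgen} to the quotient $b$. For the delays in question, (\ref{sharp}) gives
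\[
m^\#=b_h^\#\le|b_h'|/|b_h|\le\Omega^K\qquad\text{for large }|s| .
\]
For any fixed $K_0$, this is a polynomial bound in the region $0<\Re s\le K_0\log|s|$.

Let $\Re s\ge K_0\log|s|$, with $K_0$ large. The entry $p$ of $e^{\tau s}m$ then equals $p_0(s)+o(1)$ as $|s|\to\infty$, where $p_0$ is a nonzero polynomial. The derivative of $e^{\tau s}m$ is $O(|s|^n)$. By (\ref{sharp}), $m^\#=O(|s|^n)$ in this region. Finally, $m^\#$ is continuous, hence bounded on bounded sets. Thus, $m^\#\le c|s+1|^K$ in $\mathbb{C}_+$, which implies (c).

\begin{thebibliography}{99}

\bibitem{HS} Hautus, M.L.J., Silverman, L.M.: System structure and singular control. Linear Algebra Appl. 50, 369--402 (1983)

\bibitem{WKS} Willems, J.C., Kitap\c{c}i, A., Silverman, L.M.: Singular optimal control: a geometric approach. SIAM J. Control Optim. 24, 323--337 (1986)

\bibitem{OJ} O'Malley, R.E., Jameson, A.: Singular perturbations and singular arcs, II. IEEE Trans. Automat. Control 22, 328--337 (1977)

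\bibitem{Fr} Francis, B.A.: The optimal linear-quadratic time-invariant regulator with cheap control. IEEE Trans. Automat. Control 24, 616--621 (1979)

\bibitem{SS} Saberi, A., Sannuti, P.: Cheap and singular controls for linear quadratic regulators. IEEE Trans. Automat. Control 32, 208--219 (1987)

\bibitem{GS} Guerra, M., Sarychev, A.: Measuring singularity of generalized minimizers for control-affine problems. arXiv:0809.2363 (2008)

\bibitem{GK} Glizer, V.Y., Kelis, O.: Singular infinite horizon quadratic control of linear systems with known disturbances: a regularization approach. arXiv:1603.01839 (2016)

\bibitem{GKbook} Glizer, V.Y., Kelis, O.: Singular Linear-Quadratic Zero-Sum Differential Games and $H_\infty$ Control Problems: Regularization Approach, Birkh\"auser (2022)

\bibitem{G09} Glizer, V.Y.: Infinite horizon cheap control problem for a class of systems with state delays. J. Nonlinear Convex Anal. 10, 199--233 (2009)

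\bibitem{G12} Glizer, V.Y.: Solution of a singular optimal control problem with state delays: a cheap control approach. Contemp. Math. 568, 77--107 (2012)

\bibitem{G14} Glizer, V.Y.: Singular solution of an infinite horizon linear-quadratic optimal control problem with state delays. Contemp. Math. 619, 59--98 (2014)

\bibitem{FMV} Fusco, G., Motta, M., Vinter, R.: Optimal impulsive control for time delay systems. arXiv:2402.11591 (2024)

\bibitem{CHC} Chen, J., Hara, S., Chen, G.: Best tracking and regulation performance under control energy constraint. IEEE Trans. Automat. Control 48, 1320--1336 (2003)

\bibitem{VK} Vinter, R.B., Kwong, R.H.: The infinite time quadratic control problem for linear systems with state and control delays: an evolution equation approach. SIAM J. Control Optim. 19, 139--153 (1981)

\bibitem{GVZ} Gluesing-Luerssen, H., Vettori, P., Zampieri, S.: The algebraic structure of delay-differential systems: a behavioral perspective. Kybernetika 37, 397--426 (2001)

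\bibitem{CMS} Chitour, Y., Mazanti, G., Sigalotti, M.: Approximate and exact controllability of linear difference equations. J. \'Ec. polytech. Math. 7, 93--142 (2020)

\bibitem{BY} Berenstein, C.A., Yger, A.: On \L ojasiewicz-type inequalities for exponential polynomials. J. Math. Anal. Appl. 129, 166--195 (1988)

\bibitem{TW} Treil, S., Wick, B.D.: Analytic projections, the corona problem and geometry of holomorphic vector bundles. J. Amer. Math. Soc. 22, 55--76 (2009)

\bibitem{NF} Sz.-Nagy, B., Foias, C.: Harmonic Analysis of Operators on Hilbert Space, North-Holland, Amsterdam (1970)

\bibitem{GoK} Gohberg, I.C., Krein, M.G.: Systems of integral equations on a half line with kernels depending on the difference of arguments. Amer. Math. Soc. Transl. (2) 14, 217--287 (1960)

\bibitem{Ga} Garnett, J.B.: Bounded Analytic Functions, Academic Press, New York (1981)

\bibitem{Bu} Bugeaud, Y.: Approximation by Algebraic Numbers, Cambridge University Press, Cambridge (2004)

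\bibitem{CCW} Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12, 981--1015 (1999)

\end{thebibliography}
\end{document}
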